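# A Data-Independent Linear Rate for Entropic Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that entropy-regularized least squares with $m$ observations and $n$ nonnegative unknowns can be solved to relative dual residual $\varepsilon$ in $O(n^{3/2}\log((m+n)/\varepsilon))$ Newton steps. The constant is absolute. The bound does not involve the regularization parameter $\lambda$, the observations, the reference measure, the unknown mass, or any condition number of the forward operator. An explicit auxiliary atom reduces the problem to one of known mass, and a proximal iteration then solves it in $O(n)$ stages. Every entry of the solution can be found to relative accuracy $\varepsilon$ in $O(\log\log\varepsilon^{-1})$ steps, after a first phase whose cost depends on the forward operator alone. We prove that this last dependence cannot be removed. For comparison, the scale-shape Newton method has worst-case complexity of exact order $\lambda^{-2}$.

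## 1. Introduction

Maximum-entropy reconstruction fits a nonnegative vector of unknown total mass to linear measurements. In applications such as the analytic continuation of quantum Monte Carlo data, the forward operator is nearly singular, the regularization is weak, and the prior spans dozens of orders of magnitude. These are the quantities on which complexity bounds usually depend.

For $A\in\mathbb R^{m\times n}\setminus\{0\}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$, $q\in\mathbb R^n_{++}$ and $\lambda>0$, the problem is

$$\min_{x\ge0}\ \frac1{2\lambda}\|Ax-b\|^2+\langle c,x\rangle+\sum_{j=1}^n x_j\log(x_j/q_j).\tag{1.1}$$

Barnfield, Burke, Friedlander and Hoheisel [2] treat the mass, or *scale*, of $x$ as a separate dual variable. They prove that a damped Newton method then reaches accuracy $\varepsilon$ in $O(\log\varepsilon^{-1})$ iterations. Their explicit constant depends on all of $A,b,c,q,\lambda$ and grows at least exponentially in $1/\lambda$. We ask on which of the data such a constant *must* depend.

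**Contributions.** Put $N=m+n$.

- For the dual residual, it need not depend on any of them: $O(n^{3/2}\log(N/\varepsilon))$ Newton steps always suffice (Theorem 5.2). The same bound holds for the scaling problem of an arbitrary unconstrained geometric program (Corollary 5.3).
- For relative accuracy in every entry of the solution, it need only depend on $A$ (Theorem 6.2). No algorithm avoids a dependence on $A$, even for $m=1$ and $n=2$ (Theorem 6.4).
- With exact Newton directions, the method of [2] takes $O(\lambda^{-2}+\log\log\varepsilon^{-1})$ iterations, and the order $\lambda^{-2}$ is attained (Theorem 7.1).

### 1.1. Dual formulation and cost model

Let $a_j$ be the columns of $A$ and $A_{\max}=\max_j\|a_j\|$. With $\exp$, $\log$ and $\odot$ acting entrywise, set

$$x(y)=q\odot\exp(A^\top y-\mathbf 1-c),\qquad \tau(y)=\langle\mathbf 1,x(y)\rangle,\qquad p(y)=x(y)/\tau(y).$$

The minimizer of (1.1) is $x^*=x(y^*)$, where $y^*$ is the unique zero of $r(y)=b-\lambda y-Ax(y)$ [2, Proposition 1.1]. The scale-shape system of [2] and its merit function are

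$$F(y,\tau)=(F_y,F_\tau)=\bigl(b-\lambda y-\tau Ap(y),\ \log\tau-\log\tau(y)\bigr),\qquad\rho=\|F\|.$$

With $x=\tau p(y)$ and $X=\operatorname{Diag}(x)$, the Newton equations for $F$ can be written

$$u=A^\top\Delta y-F_\tau\mathbf 1,\qquad\lambda\Delta y+AXu=F_y,\qquad\Delta\tau=\langle x,u\rangle.\tag{1.2}$$

Replacing $(A,b,\lambda)$ by $(sA,sb,s^2\lambda)$ leaves (1.1) unchanged and multiplies residuals by $s$. We therefore use the *relative residual*

$$\operatorname{res}(y)=\frac{\|r(y)\|}{A_{\max}\tau(y)}=\frac{\rho(y,\tau(y))}{A_{\max}\tau(y)}.$$

This is a backward error, since $x(y)$ solves (1.1) exactly for the observations $b-r(y)$. It also controls the fit. By the mean value theorem there is a positive diagonal $D$ with

$$x(y)-x^*=DA^\top(y-y^*),\qquad -r(y)=(\lambda I+ADA^\top)(y-y^*),\tag{1.3}$$

so $\|Ax(y)-Ax^*\|\le\|r(y)\|$. For the Laplace kernel of [2], on a grid containing time zero, this gives $\|Ax(y)-Ax^*\|\le2\sqrt m\operatorname{res}(y)\|Ax(y)\|$.

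An *algorithm* is a finite program over the reals in which arithmetic, comparisons, $\exp$ and $\log$ have unit cost. It *costs $T$ Newton steps* if it solves at most $T$ Newton systems of order at most $m+1$ and uses $O(Tm^2N)$ operations in all. We make no claims about bit complexity or practical speed.

### 1.2. Ballast and descent through scales

We first adjoin a zero column carrying an explicit mass, which we call *ballast*. This replaces the dual of (1.1) by a regularized log-sum-exp function, without any estimate of the true scale.

A proximal step of radius $R$ on such a function can be computed to relative accuracy at a cost independent of $R$. Shrinking $R$ geometrically would solve the problem, but in a number of stages that depends on the data. We bound that number as follows. If one exponent lies far below the largest, it is discarded for good. If not, we make the exponents as nearly equal as a short move allows, and reset $R$ according to their remaining spread. The next proximal step cannot remove this spread, so it is followed by a deletion.

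### 1.3. Related work

Interior-point methods [12] give bounds that are logarithmic in the size of the data. The closest analysis is that of Bürgisser, Li, Nieuwboer and Walter [4] for geometric programs with $n$ terms. Their count is $\sqrt n$ times a logarithm involving the coefficients and a geometric condition number. Data-independent linear rates are known for matrix scaling, by Linial, Samorodnitsky and Wigderson [11], and for frame scaling, by Dadush and Ramachandran [7]. Both exploit the combinatorial structure of those problems.

For linear programming, Tardos [14] and Vavasis and Ye [16] obtained bounds depending only on the constraint matrix. Cui, Li and Miao [5] extend Tardos's theorem to separable convex quadratics, and Theorem 6.2 is an entropic counterpart. In 2026 OpenAI gave a strongly polynomial algorithm for linear programming, whose degree Li, Tang and Fang [10] reduced to 50. We do not use these algorithms. Theorem 6.4 shows that their analogue for the entries of the solution of (1.1) is false.

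Several ingredients are borrowed. Proximal steps with shrinking radii were used by Allen-Zhu [1] to make gradients small. Fixing variables after an approximate solve follows Tardos [14] and Dadush, Natura and Végh [6]. The bases in Section 3.1 are due to Knuth [9] and also appear in [7]. Lemma 4.2 is standard path following, and Lemma 6.1(i) is a form of the bound of Dikin, Stewart [13] and Todd [15].

## 2. Reduction to a known scale

The substitution $y=b/\lambda+\tilde y/A_{\max}$, $\tilde A=A/A_{\max}$, $\tilde x=A_{\max}^2x/\lambda$ preserves the relative residual, the ratios $x_j/x_j^*$ and full Newton steps. It brings the problem to the *normal form*

$$\lambda=1,\qquad b=0,\qquad A_{\max}=1,\qquad x(y)=\exp(h+A^\top y)\tag{2.1}$$

for an explicit $h\in\mathbb R^n$. In this form $\operatorname{res}(y)=\|y+Ax(y)\|/\tau(y)$.

**Proposition 2.1 (Ballast).** *Assume (2.1) and let $0<\varepsilon\le1$. Define*

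$$\delta=\varepsilon/7,\qquad\omega=\log(1+\tau(0)),\qquad\sigma=\omega/\delta^2,\qquad L(y)=\log(\sigma+\tau(y)).$$

*If $\|y/\sigma+\nabla L(y)\|\le\delta^3$, then $\operatorname{res}(y)\le\varepsilon$.*

*Proof.* Write $\tau=\tau(y)$ and $e=y/\sigma+\nabla L(y)$. Since $\nabla L(y)=Ax(y)/(\sigma+\tau)$,

$$y+Ax(y)=(\sigma+\tau)e-\tau y/\sigma.\tag{2.2}$$

We first show that $\tau\ge\omega/4$. The definition of $e$ gives $\|y\|\le\delta\omega+\tau$. If $\tau<\omega/4$, then $\|y\|<\omega/2$, and so

$$\tau\ge\tau(0)\exp(-\omega/2)=2\sinh(\omega/2)\ge\omega,$$

a contradiction. Hence $\sigma\|e\|\le\delta\omega\le4\delta\tau$.

Next let $z$ minimize $L+\|\cdot\|^2/(2\sigma)$. Strong convexity gives $\|y-z\|\le\delta^3\sigma$. Now compare the objective at $z$ and at $0$.

- If $\sigma\ge1$, then $\|z\|^2\le2\sigma\log(1+\tau(0)/\sigma)\le2\sigma\omega=2\delta^2\sigma^2$.
- If $\sigma<1$, then $\omega<1$, and $\|z\|=\sigma\|\nabla L(z)\|\le\tau(z)\le\tau(0)\le2\omega=2\delta^2\sigma$.

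In both cases $\|y\|/\sigma\le2\delta+\delta^3$. By (2.2), $\operatorname{res}(y)\le6\delta+2\delta^3\le\varepsilon$. ∎

## 3. Proximal Newton with flattening

### 3.1. Proximal gradients and flattening

Call affine functions $\ell_j(y)=h_j+\langle a_j,y\rangle$, $j=1,\dots,k$, *admissible* if their slopes lie in one closed unit ball containing the origin. Then $\|a_j\|\le2$ and $\|a_i-a_j\|\le2$. We always have $k\le n+1$. For a nonempty $S\subseteq\{1,\dots,k\}$ put

$$L_S=\log\sum_{j\in S}e^{\ell_j},\qquad\operatorname{osc}_S=\max_{j\in S}\ell_j-\min_{j\in S}\ell_j,\qquad C_S=\operatorname{conv}\{a_j:j\in S\}.$$

The subscript is omitted for the full set. The gradient $\nabla L_S$ is the mean of the slopes under the *weights* $e^{\ell_j-L_S}$. The Hessian is their covariance, so $\nabla L_S$ is $1$-Lipschitz.

For a *radius* $R>0$, the *proximal point* $z$ of $y$ minimizes $L_S+\|\cdot-y\|^2/(2R)$. The *proximal gradient* is

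$$G_S^R(y)=\nabla L_S(z)=(y-z)/R.$$

Fix $\beta\in(0,1]$, a point $w$ and an index $i\in S$. Let $\mathcal F$ consist of the differences $\ell_j-\ell_i$, $j\in S$, and the $m$ coordinate functions $y\mapsto\beta(y_l-w_l)$. Choose $f_1,\dots,f_m\in\mathcal F$ whose slopes form a basis in which every slope of $\mathcal F$ has coefficients of modulus at most $2$. The *flattened point* $\operatorname{flat}_S(w)$ is the common zero of $f_1,\dots,f_m$. Lemma 4.3 shows that such a basis can be found quickly.

### 3.2. The algorithm

**Algorithm 3.1 (Descent through scales).**

*Input:* an admissible family, $y^0\in\mathbb R^m$, $R_0>0$ and $M\ge32m^2k$.

1. Set $S\leftarrow\{1,\dots,k\}$, $y\leftarrow y^0$, $R\leftarrow R_0$ and $\beta=M^{-3}$.
2. **Proximal step.** Compute $g\in C_S$ with $\|g-G_S^R(y)\|\le M^{-6}$. Set $w\leftarrow y-Rg$.
3. **Stopping test.** If $R\le M^5$, return $w$.
4. **Deletion.** If $\operatorname{osc}_S(w)\ge R/M^4$, remove from $S$ one index minimizing $\ell_j(w)$, set $y\leftarrow w$ and $R\leftarrow R/M^5$, and go to Step 2.
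5. **Flattening.** Otherwise set $y\leftarrow\operatorname{flat}_S(w)$, then $R\leftarrow M^2(\operatorname{osc}_S(y)+M)$, and go to Step 2.

A *pass* is one execution of Step 2 together with the steps that follow it. Step 5 can reduce the radius by an arbitrarily large factor.

## 4. Bounds

Throughout this section the family is admissible, and $A$ denotes the matrix of the slopes indexed by $S$.

**Lemma 4.1 (Proximal gradient bounds).**

(i) *For all $y$ and $w$, $\ \|G_S^R(y)\|\le\|\nabla L_S(w)\|+\|y-w\|/R$.*

(ii) *Let $d_j=\max_{i\in S}\ell_i(y)-\ell_j(y)$. Then $G_S^R(y)=Ap^*$, where $p^*$ minimizes*

$$\varphi(p)=\tfrac12\|Ap\|^2+\tfrac1R\sum_{j\in S}p_j(\log p_j+d_j)$$

*over the probability simplex. Consequently*

$$\|G_S^R(y)\|^2\le\operatorname{dist}(0,C_S)^2+2(\operatorname{osc}_S(y)+\log k)/R.$$

(iii) *If $\emptyset\ne S'\subseteq S$ and the indices in $S\setminus S'$ have total weight $\pi$ at $w$, then $\|\nabla L_S(w)-\nabla L_{S'}(w)\|\le2\pi$.*

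*Proof.* Part (i). Put $G=G_S^R(y)$, $v=\nabla L_S(w)$ and $v'=(y-w)/R$. Monotonicity of $\nabla L_S$ between $y-RG$ and $w$ gives $\langle G-v,G-v'\rangle\le0$. Thus $G$ lies in the ball with diameter $[v,v']$, and $\|G\|\le\|v\|+\|v'\|$.

Part (ii). The weights $p^*$ at the proximal point satisfy $\log p_j^*+d_j+R\langle a_j,Ap^*\rangle=\text{const}$, which is the optimality condition for $\varphi$. For the inequality, compare $p^*$ with a minimizer of $\|Ap\|$. The sum in $\varphi$ always lies in $[-\log k,\operatorname{osc}_S(y)]$.

Part (iii). The difference is $\pi$ times a difference of two points of $C_S$. ∎

**Lemma 4.2 (Cost of a proximal step).** *For all $y$, $R>0$ and $0<\eta\le\frac12$, a point $g\in C_S$ with $\|g-G_S^R(y)\|\le\eta$ can be computed in $O(\sqrt k\log(k/\eta))$ Newton steps.*

*Proof.* If $R\le\frac12$, iterate the $\frac12$-contraction $g\mapsto\nabla L_S(y-Rg)$. Assume now that $R>\frac12$.

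Discard the indices with $d_j>4R+\log(4k/\eta)$. The proximal point lies within $2R$ of $y$, so their total weight there is at most $\eta/4$. By Lemma 4.1(iii) and strong convexity, discarding them changes the proximal gradient by at most $\eta/2$. The remaining indices satisfy $0\le d_j/R\le B:=4+2\log(4k/\eta)$.

On the relative interior of their simplex consider $\Phi_t=t\varphi-\sum_j\log p_j$, with minimizer $p_t$. This function is self-concordant, because $f(s)=\theta s\log s-\log s$ satisfies $|f'''|\le2f''/s\le2(f'')^{3/2}$ for every $\theta\ge0$. We use two facts about a point $p$ with Newton decrement $\nu<1$ [12, Theorems 4.1.13 and 4.1.14]. Its distance to $p_t$ in the Hessian norm at $p$ is at most $\nu/(1-\nu)$. After a full Newton step the decrement is at most $(\nu/(1-\nu))^2$.

At the barycenter, $\nabla\Phi_t$ equals a multiple of $\mathbf 1$ plus a vector with entries of modulus at most $t(4+B)$. Also $\nabla^2\Phi_t\succeq\operatorname{Diag}(p)^{-2}$. So $\nu\le\frac19$ there for $t=1/(9(4+B))$.

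Let $\zeta=1/(8\sqrt k)$. The Hessian increases with $t$, and

$$\nabla\Phi_{(1+\zeta)t}=(1+\zeta)\nabla\Phi_t+\zeta\,(1/p_j)_j.$$

Multiplying $t$ by $1+\zeta$ thus raises $\nu$ to at most $(1+\zeta)/9+\zeta\sqrt k\le\frac14$. One Newton step restores $\nu\le\frac19$.

Along this sequence $t\|A(p-p_t)\|^2\le1/64$. Moreover,

$$\tfrac12\|A(p_t-p^*)\|^2\le\varphi(p_t)-\varphi(p^*)\le k/t.$$

Hence $\|Ap-Ap^*\|\le2\sqrt{k/t}\le\eta/2$ once $t\ge16k/\eta^2$, and we return $g=Ap$. Each Hessian is $tA^\top A$ plus a positive diagonal, and there is one equality constraint. Each Newton system therefore reduces to one of order $m+1$. ∎

**Lemma 4.3 (Flattening).** *The point $y'=\operatorname{flat}_S(w)$ can be computed in $O(m^2N\log(2/\beta))$ operations. It satisfies*

(i) $\|y'-w\|\le2m^{3/2}\beta^{-1}\operatorname{osc}_S(w)$;

(ii) $\operatorname{osc}_S(y')\le6m\operatorname{osc}_S(v)+4\sqrt m\,\beta\|v-y'\|$ *for every $v\in\mathbb R^m$.*

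*Proof.* Start with the coordinate functions as the basis. Whenever a slope has a coefficient of modulus greater than $2$, exchange it for the corresponding basis element. Each exchange more than doubles the modulus of the determinant, which starts at $\beta^m$ and never exceeds $2^m$. So there are at most $m\log_2(2/\beta)$ exchanges, each a pivot costing $O(mN)$ operations.

Since the $f_s$ vanish at $y'$, every $f\in\mathcal F$ satisfies

$$|f(v)-f(y')|\le2\sum_{s=1}^m|f_s(v)|\qquad\text{for all }v.\tag{4.1}$$

Part (i). Every member of $\mathcal F$ has modulus at most $\operatorname{osc}_S(w)$ at $w$. Applying (4.1) to a coordinate function with $v=w$ gives $\beta|y'_l-w_l|\le2m\operatorname{osc}_S(w)$.

Part (ii). If $f_s$ is a difference, then $|f_s(v)|\le\operatorname{osc}_S(v)$. If it is the $l$th coordinate function, then $f_s(v)=\beta(v_l-y'_l)$. Applying (4.1) to $f=\ell_j-\ell_i$ gives

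$$|f(y')|\le(1+2m)\operatorname{osc}_S(v)+2\beta\|v-y'\|_1.$$

Finally, $\operatorname{osc}_S(y')$ is at most twice the largest such $|f(y')|$. ∎

## 5. Convergence

Algorithm 3.1 turns a small proximal gradient, at any radius, into a small gradient nearby.

**Proposition 5.1 (Termination and accuracy).** *Algorithm 3.1 makes at most $\min\{2k,\ 1+\log_M(1+R_0)\}$ passes, each costing $O(\sqrt k\log M)$ Newton steps. Its output $\bar y$ satisfies*

$$\|\bar y-y^0\|\le4R_0,\qquad\|\nabla L(\bar y)\|\le\|G^{R_0}(y^0)\|+8k/M.$$

*Proof.* Lemmas 4.2 and 4.3 give the cost of a pass. Consider a pass that is not the last, so that $R>M^5$. Let it change $(S,y,R)$ to $(S^+,y^+,R^+)$, and let $z$ be the exact proximal point of $y$.

*Step (a): radii and displacements.* We have $\|w-y\|\le2R$. If the pass flattens, then $\operatorname{osc}_S(w)<R/M^4$. Lemma 4.3 with $v=w$ then gives

$$\|y^+-w\|\le R,\qquad\operatorname{osc}_S(y^+)\le14m^2\operatorname{osc}_S(w)\le R/(2M^3).$$

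Hence $R^+\le R/(2M)+M^3\le R/M$. A deletion also gives $R^+\le R/M$, which proves the second bound on the number of passes. Every pass moves the point by at most three times its radius. Summing the geometric series, at the start of any pass

$$\|\bar y-y\|\le4R.\tag{5.1}$$

*Step (b): flattenings are never consecutive.* Suppose the pass flattens and the next pass is not the last. Then $R^+>M^5$, so $\operatorname{osc}_S(y^+)\ge R^+/(2M^2)$. The next point $w^+$ lies within $2R^+$ of $y^+$. By Lemma 4.3(ii),

$$6m\operatorname{osc}_S(w^+)\ge\frac{R^+}{2M^2}-\frac{8\sqrt m\,R^+}{M^3}\ge\frac{R^+}{4M^2}.$$

Thus $\operatorname{osc}_S(w^+)\ge R^+/M^3$, and the next pass deletes. A deletion requires $|S|\ge2$. There are therefore at most $k-1$ deletions, at most $k$ flattenings, and one last pass.

*Step (c): deleted indices remain negligible.* Suppose the pass deletes $j$, and let $i\in S$ maximize $\ell_i(w)$. Then $R^+>1$ and $\ell_i(w)-\ell_j(w)\ge MR^+$. On the ball of radius $4R^+$ about $w$,

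$$\ell_i-\ell_j\ge(M-8)R^+\ge\log M.$$

So on this ball $j$ has weight at most $1/M$, both in $S$ and in the full family. The ball contains $\bar y$ by (5.1). It contains $z$ because $\|z-w\|\le RM^{-6}=R^+/M$.

*Step (d): growth of the proximal gradient.* Let $\theta=\|G_S^R(y)\|=\|\nabla L_S(z)\|$. After a deletion, Step (c) and Lemma 4.1(i) and (iii) give

$$\theta^+\le\|\nabla L_{S^+}(z)\|+\|w-z\|/R^+\le\theta+3/M.$$

After a flattening, use $\operatorname{dist}(0,C_S)\le\theta$ and $\log k\le M$. Lemma 4.1(ii) gives $(\theta^+)^2\le\theta^2+2/M^2$. So each pass raises $\theta$ by at most $3/M$.

In the last pass $\bar y$ lies within $RM^{-6}\le1/M$ of the proximal point, so $\|\nabla L_S(\bar y)\|\le\theta+1/M$. By Step (c), restoring the deleted indices changes this gradient by at most $2k/M$. The total loss is at most $(3(2k-1)+1+2k)/M\le8k/M$. ∎

**Theorem 5.2 (Data-independent iteration complexity).** *There is a deterministic algorithm which, for all data in (1.1) and all $0<\varepsilon\le1$, returns $y$ with $\operatorname{res}(y)\le\varepsilon$ in*

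$$O\bigl(n^{3/2}\log(N/\varepsilon)\bigr)$$

*Newton steps. Its cost is also $O(\sqrt n\log(N(1+\omega)/\varepsilon))$, with $\omega$ as in Proposition 2.1. Both implied constants are absolute.*

*Proof.* Pass to (2.1) and use the notation of Proposition 2.1. The function $L$ is the log-sum-exp of $k=n+1$ affine functions with slopes $0,a_1,\dots,a_n$. Set $M=32m^2k/\delta^3$.

By Lemma 4.2, compute $g$ with $\|g\|\le1$ and $\|g-G^\sigma(0)\|\le M^{-2}$. Subtracting $g$ from every slope gives an admissible family with log-sum-exp $\tilde L=L-\langle g,\cdot\rangle$. Run Algorithm 3.1 on this family from $y^0=-\sigma g$ with $R_0=\sigma/M$.

The point $z=-\sigma G^\sigma(0)$ satisfies $\|\nabla\tilde L(z)\|\le M^{-2}$ and $\|y^0-z\|\le R_0/M$. By Lemma 4.1(i), the initial proximal gradient of $\tilde L$ has norm at most $2/M$. Proposition 5.1 now yields

$$\|\nabla L(\bar y)-g\|\le(8k+2)/M,\qquad\|\bar y/\sigma+g\|\le4/M.$$

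Therefore $\|\bar y/\sigma+\nabla L(\bar y)\|\le14k/M\le\delta^3$, and Proposition 2.1 applies. The two cost bounds follow from $\log M=O(\log(N/\varepsilon))$ and $R_0\le\omega$. ∎

The same iteration solves the scaling problem of [4] with no condition number.

**Corollary 5.3 (Scaling for geometric programs).** *For all $A,c,q$, all $v\in\mathbb R^m$ and $0<\varepsilon\le1$, one can find in $O(n^{3/2}\log(N/\varepsilon))$ Newton steps a point $y$ with*

$$\|Ap(y)-v\|\le\operatorname{dist}(v,\operatorname{conv}\{a_j\})+\varepsilon\max_j\|a_j-v\|.$$

*Proof.* We may assume that the maximum is positive, and rescale so that it equals $1$. Use the slopes $a_j-v$, for which $\nabla L=Ap-v$. Take $M=32m^2n/\varepsilon$, $y^0=0$ and $R_0=M^2(\operatorname{osc}(0)+M)$. By Lemma 4.1(ii), $\|G^{R_0}(0)\|$ exceeds the distance by at most $2/M$. Apply Proposition 5.1. ∎

## 6. Entrywise accuracy

A small residual says little about the small entries of $x^*$, which can be exponentially small in $1/\lambda$. To recover them we use

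$$\chi(A)=A_{\max}\max_J\sigma_{\min}(A_J)^{-1}\ge1,$$

where $J$ ranges over the nonempty sets of linearly independent columns. For rational $A$, $\log\chi(A)$ is polynomially bounded in the encoding length of $A$.

**Lemma 6.1 (Perturbation bounds).** *Let $\lambda=1$, $b=0$ and $f(y)=\frac12\|y\|^2+\tau(y)$, so that $\nabla f=-r$. Suppose that $\sigma_{\min}(A_J)\ge1/\chi$ for every independent set $J$.*

(i) *For every positive diagonal $D$ and every $w$, $\ \|DA^\top w\|\le\chi\|ADA^\top w\|$. Moreover $\|(I+ADA^\top)^{-1}AD\|\le\chi$.*

(ii) *For every $y$, $\ \|x(y)-x^*\|\le\chi\|r(y)\|$.*

(iii) *If $y'$ minimizes $f$ on a hyperplane with normal $a_j$, then $\|y'-y^*\|\le\chi|\langle a_j,y'-y^*\rangle|$.*

*Proof.* Part (i). Let $\xi=DA^\top w$. Consider the vectors $\zeta$ supported in the support of $\xi$ with $\zeta_j\xi_j\ge0$ and $A\zeta=A\xi$. They form a polytope, because $\sum_j|\langle a_j,w\rangle||\zeta_j|=\langle w,A\xi\rangle$ for all of them. Its vertices have independent supports and so have norm at most $\chi\|A\xi\|$. The same bound therefore holds for $\xi$. The second claim follows by transposition, since $\|ADA^\top(I+ADA^\top)^{-1}\|\le1$.

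Part (ii) follows from Part (i) and (1.3).

Part (iii). Put $d=y'-y^*$ and $s=\langle a_j,d\rangle$. By optimality and (1.3), $(I+ADA^\top)d=\alpha a_j$ for some scalar $\alpha$. With $D_t=D+te_je_j^\top$ and $t>0$, this reads

$$(I+AD_tA^\top)d=\frac{\alpha+ts}{D_{jj}+t}\,AD_te_j.$$

Apply Part (i) and let $t\to\infty$. ∎

**Theorem 6.2 (Complexity governed by the operator).** *Given $\chi\ge\chi(A)$ and $0<\varepsilon\le\frac12$, one can compute $x$ with $\max_j|\log(x_j/x_j^*)|\le\varepsilon$ in*

$$O\bigl(mn^{3/2}\log(N\chi)\bigr)+\lceil\log_2\log_2\varepsilon^{-1}\rceil$$

*Newton steps, for all $b$, $c$, $q$ and $\lambda$.*

*Proof.* Assume (2.1), and let $\varepsilon_0=(24mn^{3/2}\chi^3)^{-1}$.

*Step (a): fixing one exponent.* Use Theorem 5.2 to find $y$ with $\|r(y)\|\le\varepsilon_0\tau(y)$. Let $x_j(y)$ be the largest entry of $x(y)$. By Lemma 6.1(ii), $|x_j(y)-x_j^*|\le n\chi\varepsilon_0x_j(y)$, and so $|\langle a_j,y-y^*\rangle|\le2n\chi\varepsilon_0$. Restrict $f$ to the hyperplane through $y$ with normal $a_j$. By Lemma 6.1(iii), this moves the minimizer by at most $2n\chi^2\varepsilon_0$.

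*Step (b): repetition.* Suppose the exponents indexed by an independent set $P$ have been fixed. Write the resulting affine subspace as $\{y_0+Qv\}$, where $Q$ has orthonormal columns and $Q^\top y_0=0$. Up to a constant, the restriction of $f$ has the same form as $f$, with matrix $Q^\top A$ after its zero columns are dropped.

These columns have norm at most $1$. If $Q^\top A_J$ has independent columns, then so does $A_{P\cup J}$, and

$$\|Q^\top A_J\xi\|=\min_\zeta\|A_J\xi+A_P\zeta\|\ge\|\xi\|/\chi.$$

So Step (a) applies again with the same constants. After $\operatorname{rank}A\le m$ rounds no column is left, and the restricted minimizer is the explicit point $y_0$. It satisfies

$$\|y_0-y^*\|\le2mn\chi^2\varepsilon_0=(12\chi\sqrt n)^{-1}.$$

*Step (c): full scale-shape steps.* Run the undamped iteration (1.2) from $(y_0,\tau(y_0))$. At an iterate put $x=\tau p(y)$, $w=\log x-\log x^*$ and $E=\|w\|_\infty$. Suppose that $E\le(12\chi\sqrt n)^{-1}$, as holds initially.

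We have $w=A^\top(y-y^*)+F_\tau\mathbf 1$, and hence $u=A^\top d-w$ with $d=y^+-y^*$. Let $s=e^{-w}-\mathbf 1+w$, so that $0\le s_j\le E^2$. Substituting $x^*=x\odot e^{-w}$ in (1.2) gives

$$(I+AXA^\top)d=AXs,\qquad\tau^+-\tau^*=\langle x,A^\top d-s\rangle,$$

where $\tau^*=\tau(y^*)$. By Lemma 6.1(i), $\|d\|\le\vartheta:=\chi\sqrt nE^2\le1/144$. Thus $|\tau^+-\tau^*|\le2\vartheta\tau\le3\vartheta\tau^*$, and $|\log(\tau^+/\tau^*)|\le4\vartheta$. Also $\|\log p(y^+)-\log p(y^*)\|_\infty\le2\vartheta$.

Therefore $E^+\le6\chi\sqrt nE^2$. By induction, $6\chi\sqrt nE\le2^{-2^i}$ after $i$ steps. ∎

Since the cost does not depend on $\lambda$, the equality-constrained problem is covered as well.

**Corollary 6.3 (Vanishing regularization).** *If a point $\bar x>0$ with $A\bar x=b$ is given, the bound of Theorem 6.2 also holds for the minimizer $x^0$ of $\langle c,x\rangle+\sum_jx_j\log(x_j/q_j)$ subject to $Ax=b$.*

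*Proof.* Scale $A$ and $b$ so that $A_{\max}=1$. Let $\psi(t)=e^t-1-t$ and

$$\Gamma(y)=\sum_j\bar x_j\,\psi\bigl(\log(x_j(y)/\bar x_j)\bigr)=\tau(y)-\langle b,y\rangle+\text{const}.$$

This function is nonnegative and coercive in $A^\top y$, and $x^0=x(y)$ at any minimizer. Since $\psi(t)\ge-t-1$, we get $x_j^0\ge\bar x_j\exp(-1-\Gamma(0)/\bar x_j)$.

For $\lambda>0$ the point $y^*$ minimizes $\Gamma+\frac\lambda2\|\cdot\|^2$, so $\|Ax^*-b\|=\lambda\|y^*\|\le\sqrt{2\lambda\Gamma(0)}$. By the mean value theorem and Lemma 6.1(i), $\|x^*-x^0\|\le\chi\sqrt{2\lambda\Gamma(0)}$. Choose $\lambda$ so that this is at most $\varepsilon/4$ times each of the lower bounds on $x^0_j$. Then apply Theorem 6.2 with tolerance $\varepsilon/2$. ∎

A totally unimodular matrix has $\chi(A)\le m^{3/2}$. So every entry of an entropic transport plan between positive measures on $d$ points can be found to relative accuracy $\varepsilon$ in $O(d^4\log d+\log\log\varepsilon^{-1})$ Newton steps, for every cost and temperature.

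We now show that some dependence on $A$ is necessary. We do not determine its optimal order.

**Theorem 6.4 (The operator cannot be removed).** *Let $m=1$ and $n=2$. No algorithm returns, for all data and within a bounded number of operations, a vector $x$ with $\max_j|\log(x_j/x_j^*)|\le1$.*

*Proof.* We use two published facts.

First, the Lambert function $W$ is not elementary [3]. In particular, it agrees on no interval with an expression built from constants and the variable by arithmetic, $\exp$ and $\log$.

Second, the germs of such expressions at $t=+\infty$ form an ordered field. This field embeds in the field of logarithmic-exponential series, preserving $\mathbb R$, order, $\exp$ and $\log$ [8]. These series are formal sums of monomials with real coefficients, and the monomials are the exponentials of purely infinite series. For a purely infinite $f$, an infinitesimal $\eta$, a monomial $\mathfrak m$ and reals $a$ and $a'>0$,

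$$\exp(f+a+\eta)=e^fe^a\sum_{i\ge0}\frac{\eta^i}{i!},\qquad\log(a'\mathfrak m(1+\eta))=\log a'+\log\mathfrak m-\sum_{i\ge1}\frac{(-\eta)^i}{i}.\tag{6.1}$$

*Step (a): limits create no new constants.* Let $\mathbb K\subset\mathbb R$ be a field closed under $\exp$ and $\log$. For a group $\mathfrak G$ of monomials, let $\mathbb K_{\mathfrak G}$ be the field of series with monomials in $\mathfrak G$ and coefficients in $\mathbb K$. Call $\mathfrak G$ *closed* if $\log\mathfrak G\subset\mathbb K_{\mathfrak G}$. The group generated by $t,\log t,\log\log t,\dots$ is closed.

Let $\mathfrak G$ be closed. By (6.1), logarithms of positive elements of $\mathbb K_{\mathfrak G}$ stay in that field. An exponential requires adjoining one monomial $e^f$ with $f\in\mathbb K_{\mathfrak G}$, and the enlarged group is again closed. By induction, every expression in $t$ with constants in $\mathbb K$ has all its coefficients in $\mathbb K$. A finite limit at $+\infty$ is the constant coefficient, so it lies in $\mathbb K$.

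*Step (b): the instances.* For $s>0$ and $t\ge1$ take $A=(1\ \ t)$, $b=0$, $c=-\mathbf 1$, $q=(s,1)$ and $\lambda=1$. Then

$$y^*+se^{y^*}+te^{ty^*}=0,\qquad x_2^*=e^{ty^*}.$$

The function $y+se^y$ has slope at least $1$ and vanishes at $-W(s)$. Hence $0<-W(s)-y^*\le te^{-tW(s)}$. Any valid output therefore satisfies $-t^{-1}\log x_2\to W(s)$ as $t\to\infty$.

Suppose that the number of operations is bounded, and fix $s$. Each comparison has a constant outcome for large $t$, since the germs form an ordered field. So for large $t$ the algorithm follows a single path, and its output is a single expression in $t$. By Step (a), $W(s)$ is the value of an expression in $s$ and the constants of the program.

There are countably many such expressions, and each is analytic on its open domain. One of them thus agrees with $W$ on an uncountable set, and hence on an interval. This contradicts the first fact. ∎

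## 7. Exact complexity of the scale-shape iteration

With exact directions, Algorithm 3.1 of [2] computes $d=(\Delta y,\Delta\tau)$ at $z=(y,\tau)$ from (1.2). It caps the step length so that the scale stays above a floor, which is at most half the current scale. It then backtracks by a factor $\gamma\in(0,1)$ until $\rho(z+\alpha d)\le(1-\mu\alpha)\rho(z)$, where $\mu\in(0,1)$.

**Theorem 7.1 (Sharp dependence on the regularization).**

(i) *Fix $A,b,c,q,z^0,\mu,\gamma$. For $\lambda\le1$ and $\varepsilon\le\frac14$, the method reaches $\rho\le\varepsilon$ in $O(\lambda^{-2}+\log\log\varepsilon^{-1})$ iterations.*

(ii) *Let $m=n=1$, $A=q=1$, $b=c=-1$, $z^0=(0,1)$ and $\lambda\le1/24$. Take Newton steps with any lengths in $(0,1]$ that keep $\tau>0$ and $\rho\le\rho(z^0)$. Then $\rho(z^i)>\frac12$ and $\operatorname{res}(y^i)>1$ for all $i\le(16\lambda)^{-2}$.*

*Proof.* Put $p=p(y)$, $Z=\langle p,e^{\alpha u}\rangle$ and $\kappa=(1+\alpha\langle p,u\rangle)/Z$. At $z+\alpha d$ the scale is $\tau(1+\alpha\langle p,u\rangle)$ and the primal point is $\kappa Xe^{\alpha u}$. By (1.2),

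$$F_y(z+\alpha d)=(1-\alpha)F_y-AX(\kappa e^{\alpha u}-\mathbf 1-\alpha u),\qquad F_\tau(z+\alpha d)=(1-\alpha)F_\tau+\log\kappa.\tag{7.1}$$

Part (i). All constants below are independent of $\lambda$. Choose $\beta>\sup_{\lambda\le1}\rho(z^0)$. By [2, Lemma 3.1(i)], $\rho\le\beta$ implies $\tau\le B/W(Be^\theta)$, where $B=(\beta+\|b\|)^2/(4\lambda)$ and $\theta$ does not depend on $\lambda$. So $\tau=O(1/\lambda)$ along the iteration.

Taking the inner product of the middle equation in (1.2) with $\Delta y$ gives

$$\mathcal E:=\lambda\|\Delta y\|^2+\langle u,Xu\rangle=\langle F_y,\Delta y\rangle-F_\tau\langle x,u\rangle\le\rho\,(\lambda^{-1/2}+\tau^{1/2})\,\mathcal E^{1/2}.$$

Hence $\mathcal E=O(\rho^2/\lambda)$ and $U:=\|u\|_\infty=O(\rho/\lambda)$.

Let $\alpha\le1$ and $\alpha U\le\frac12$. Then the new scale is at least $\tau/2$, and $0\le(1-\kappa)Z\le\alpha^2\sum_jp_ju_j^2$. It follows that

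$$|\log\kappa|\le2\alpha^2U^2,\qquad\|X(\kappa e^{\alpha u}-\mathbf 1-\alpha u)\|_1\le2\alpha^2\mathcal E.$$

By (7.1), for some constant $C\ge1$,

$$\rho(z+\alpha d)\le(1-\alpha)\rho+C\alpha^2\rho^2/\lambda^2.$$

So there is a constant $c_0\in(0,1/(2C)]$ such that every $\alpha\le\min\{1,c_0\lambda^2/\rho\}$ passes both the cap and the decrease test. While $\rho>c_0\lambda^2$, each iteration lowers $\rho$ by at least $\mu\gamma c_0\lambda^2$. Afterwards full steps are accepted, and the quantity $C\rho/\lambda^2\le\frac12$ is replaced by at most its square at each iteration.

Part (ii). Write $f=-F_y=1+\lambda y+\tau$ and $g=-F_\tau=y-\log\tau$, so that $f_0=2$ and $g_0=0$. As long as $\lambda y^i\ge-\frac12$, we have $f_i>\frac12$ and $\operatorname{res}(y^i)>1$. Let $K+1$ be the first index with $\lambda y^{K+1}<-\frac12$. If there is none, we are done.

Put $s_i=-\alpha_iu_i$. For $i\le K$ we have $|g_i|\le2$, and (1.2) gives $(\lambda+\tau_i)u_i=\lambda g_i-f_i<0$. Since $\tau_{i+1}=\tau_i(1-s_i)$, this shows that $0<s_i<1$. By (1.2) and (7.1),

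$$f_{i+1}=(1-\alpha_i)f_i,\qquad g_{i+1}\ge(1-\alpha_i)g_i+\tfrac12s_i^2,\qquad y^{i+1}=y^i-s_i-\alpha_ig_i.$$

For $i<K$ the ratio $g/f$ thus increases by at least $s_i^2/4$. As $g_K/f_K\le4$, we obtain $\sum_{i<K}s_i^2\le16$. Also $\sum_{i<K}\alpha_i\le\log(f_0/f_K)\le\log4$, and the last step lowers $y$ by at most $3$. The Cauchy–Schwarz inequality gives

$$\frac1{2\lambda}<-y^{K+1}\le4\sqrt K+2\log4+3\le4\sqrt K+6.$$

For $\lambda\le1/24$ this forces $K>(16\lambda)^{-2}$. ∎

On the family in Part (ii), the algorithms of Theorems 5.2 and 6.2 reach any fixed accuracy in a number of steps that stays bounded as $\lambda\downarrow0$.
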